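\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{hyperref}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\LL}{{\mathscr L}}
\newcommand{\FF}{{\mathscr F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vb}{\vspace{3mm}}
\renewcommand{\hat}{\widehat}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title[Optimal observation of a dynamic Erd\H{o}s-R\'enyi random graph]{Optimal one-bit observation of on- and off-time distributions\\ in a dynamic Erd\H{o}s-R\'enyi random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

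\begin{abstract}
Each of the $n$ potential edges of a dynamic Erd\H{o}s-R\'enyi graph follows an alternating renewal process. We ask which statistics of the unlabeled graph reveal the on- and off-time distributions, without parametric assumptions, and which do so fastest. We first show that every non-constant monotone statistic identifies both distributions, even the single bit that tells whether the graph is connected. We then let the observer ask one non-degenerate yes/no question per epoch, chosen freely and adaptively. If the lag-$j$ autocorrelation of an edge is at least $\lambda^j$, then the number of epochs needed to estimate the probability of an on-time of length $k$ is $n^{\alpha_k+o(1)}$, where
\[\alpha_k=\min\Big\{1,\;\frac{1-\lambda^2}{1+\lambda^2}+\frac{1-\lambda^{2k}}{1+\lambda^{2k}}\Big\}.\]
There is thus a phase transition, located at $\lambda=1/\sqrt3$ when $k=1$. Below it, questions about the number of edges attain the optimal exponent. Above it, they lose a power of $n$ to questions about the edges between vertices of exceptionally high degree, and the latter are optimal.
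\end{abstract}

\maketitle

\section{Introduction}

{\it Model.} Take $N$ vertices and $n=\binom N2$ potential edges. In discrete time, each edge runs through alternating on- and off-periods, independently of the other edges. All periods are independent. The on-times are distributed as $X\in{\mathbb N}$ and the off-times as $Y\in{\mathbb N}$, both with finite mean, and we write
\[f_j:=\PP(X=j),\qquad g_j:=\PP(Y=j).\]
Let $\xi_t\in\{0,1\}$ be the state of a generic edge at time $t$, and ${\bs\xi}_t\in\{0,1\}^n$ the graph. The process is stationary, so that ${\bs\xi}_t$ is an Erd\H{o}s-R\'enyi graph with edge probability $\varrho=\E X/(\E X+\E Y)$.

\vb

{\it Objective.} Mandjes and Wang \cite{MW} introduced the problem of estimating the laws of $X$ and $Y$ when only a summary of ${\bs\xi}_t$ is recorded, for $t=1,\ldots,K$. They treat parametric families and fixed $n$, and derive separate moment equations for the numbers of edges, triangles and wedges. They point to other subgraph counts, and to the joint growth of $n$ and $K$, as further directions. Here we regard the summary itself as the object of study. Which statistics determine the two laws? And if one may choose what to measure, what is the best choice in a large graph?

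\vb

{\it Complications.} For statistics such as connectivity or the chromatic number, there are no explicit moment equations to solve. Moreover, different pairs $(X,Y)$ can have the same on-probability and autocorrelations. Every pair of snapshots then has the same law, so one needs three epochs. In the standardized number of edges, the three-epoch signal is only of order $n^{-1/2}$. To decide whether another statistic does better, one must control all functions of the unlabeled graph at once. One must also control the likelihood of the whole observed sequence, which is not Markovian and has a hidden state of dimension $n$.

\vb

{\it Contributions.} Theorem \ref{T1} shows that {\it every} non-constant monotone statistic identifies the laws of $X$ and $Y$. It gives nonparametric moment estimators, which are asymptotically normal if $X$ and $Y$ have full support and finite variance. For monotone graph properties of non-degenerate probability, polynomially many observations suffice (Proposition \ref{P1}).

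The main result, Theorem \ref{T2}, solves the design problem for one bit per epoch. The observer may ask any yes/no question about the unlabeled graph, depending on earlier answers, as long as both answers have stationary probability bounded away from zero. Over the models with given $\varrho$, hazard rates bounded away from $0$ and $1$, and autocorrelations at least $\lambda^j$, the smallest achievable mean squared error for $f_k$ is $\min\{1,n^{\alpha_k}/K\}$, up to a factor $n^{o(1)}$. Here
\begin{equation}\label{alpha}
\alpha_k:=\min\{1,\tau_1+\tau_k\},\qquad \tau_j:=\frac{1-\lambda^{2j}}{1+\lambda^{2j}} .
\end{equation}
Questions about the number of edges, or about Lipschitz functions of standardized subgraph counts, cannot go below the exponent $1$. The gap can be large: for $\lambda=0.9$ we have $\alpha_1\approx0.21$. The reason is that a vertex of exceptionally high degree, a {\it hub}, has some chance of remaining one for a few epochs, and so acts as a temporary label. There are few edges between hubs, so their individual behavior is not averaged away.

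The lower bound uses two tools that may be useful elsewhere. One is a stability theorem, uniform in $n$, for the filter of a product Markov chain observed through arbitrary non-degenerate bits. The other is a hypercontractive inequality for functions of unlabeled graphs, valid in the Gaussian range of exponents for every $\varrho$.

\vb

{\it Literature.} The relevant earlier work falls into three groups.
\begin{itemize}
\item[$\circ$] The closest work is \cite{MW}, whose renewal equations we use. It has been followed by estimators for regime switching \cite{MW2}, Chung-Lu graphs \cite{HMW}, maximum-entropy models \cite{GMPW}, and random walkers on a resampled graph \cite{BMM}. These are parametric, and concern prescribed observations. The methods of \cite{DO,MK} use labeled edges. We are not aware of earlier results on general monotone statistics, or on the optimal choice of the statistic. Third moments also govern the sample complexity of multi-reference alignment \cite{PWBRS}.
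\item[$\circ$] High degrees serve as labels in graph isomorphism and graph alignment \cite{BES,DCKG}, where the whole graphs are available. Rare events are used to create common randomness in \cite{BM} and to estimate correlations in \cite{HS}. Our hub statistic is a centered and smoothed relative of the rich-club coefficient \cite{ZM}.
\item[$\circ$] Our differentiation formula is a multi-epoch version of Russo's formula \cite{RUS}. Bounding norms by sums over derivatives comes from global hypercontractivity \cite{KLLM,KLM}, and exploiting the size of orbits comes from \cite{BK}. We rely on reverse hypercontractivity \cite{MOS}. Filter stability can fail in infinite dimension \cite{RvH}; dimension-free stability under log-concavity assumptions is proven in \cite{WHI}.
\end{itemize}

{\it Organization.} Section \ref{PREL} collects preliminaries, and Section \ref{MOM} treats monotone statistics. Section \ref{HUB} states the main theorem and proves the upper bound. Section \ref{LOW} proves the lower bound, using two results established in Appendices \ref{AppA} and \ref{AppB}. Section \ref{DISC} discusses the scope of the results.

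\section{Preliminaries}\label{PREL}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $N$ or $K$.

\subsection{A differentiation formula}
Put $\varrho_1:=\varrho$, $\varrho_0:=1-\varrho$, $\sigma:=\sqrt{\varrho_0\varrho_1}$ and $\chi(x):=(x-\varrho)/\sigma$. We write $\chi_t$ for $\chi(\xi_t)$, and $\chi_e$ for the standardized state of edge $e$ in a given graph. A function $\phi$ on $\{0,1\}^n$ has the orthonormal expansion $\phi=\sum_H\hat\phi(H)\prod_{e\in H}\chi_e$, where $H$ runs over the edge sets. For each $e$,
\begin{equation}\label{split}
\phi={\mathsf E}_e\phi+\chi_e\,\partial_e\phi,\qquad \partial_e\phi:=\sigma\big(\phi|_{e\text{ on}}-\phi|_{e\text{ off}}\big),
\end{equation}
where neither ${\mathsf E}_e\phi$ nor $\partial_e\phi$ depends on edge $e$.

Let $S_0$ be a finite set of epochs. Any law $\nu$ on $\{0,1\}^{S_0}$, whatever its marginals, is an affine function of its moments $\mu_S:=\E_\nu\prod_{t\in S}\chi_t$:
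\begin{equation}\label{law}
\nu(x)=\prod_{t\in S_0}\varrho_{x_t}\cdot\sum_{S\subseteq S_0}\mu_S\prod_{t\in S}\chi(x_t).
\end{equation}
If the edges are independent with law $\nu$, then for any functions $\phi_t$ and non-empty $S\subseteq S_0$,
\begin{equation}\label{russo}
\frac{\partial}{\partial\mu_S}\,\E\prod_{t\in S_0}\phi_t({\bs\xi}_t)=\sum_e\E\Big[\prod_{t\in S}\partial_e\phi_t({\bs\xi}_t)\prod_{t\in S_0\setminus S}{\mathsf E}_e\phi_t({\bs\xi}_t)\Big].
\end{equation}
To see this, give each edge its own moments. By \eqref{split}, the expectation on the left is affine in the moments of edge $e$, and the $e$-th summand is the coefficient of its moment $\mu_S$. The chain rule then gives \eqref{russo}.

\subsection{Three epochs determine the distributions}
For $j\ge1$, define
\[r_j:=\PP(\xi_j=1\mid\xi_0=0,\xi_1=1),\qquad s_j:=\PP(\xi_j=1\mid\xi_0=1,\xi_1=0).\]
Both conditioning events have probability $1/(\E X+\E Y)$, and both start a fresh period at time $1$. Conditioning on the length of this period, as in \cite[Appendix B]{MW}, gives
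\begin{equation}\label{inv}
g_j=s_{j+1}-\sum_{i<j}g_i\,r_{j+1-i},\qquad f_j=1-r_{j+1}-\sum_{i<j}f_i\,(1-s_{j+1-i}).
\end{equation}
Hence the laws of $(\xi_0,\xi_1,\xi_{j+1})$, $j\le k$, determine $(f_j,g_j)_{j\le k}$. Given $\varrho$, these laws are described by
\[\gamma_j:=\E[\chi_0\chi_j],\quad j\le k+1,\qquad\qquad\kappa_j:=\E[\chi_0\chi_1\chi_{j+1}],\quad j\le k.\]

We call the model {\it $\eta$-regular} if all hazard rates $\PP(X=j\mid X\ge j)$ and $\PP(Y=j\mid Y\ge j)$ lie in $[\eta,1-\eta]$. Every atom of the law of an edge at three epochs is then at least $\eta^3$. Also, whatever the past, an on-period starts two steps later with probability at least $\eta^2$. Coupling each edge separately, we obtain
\begin{equation}\label{mix}
d_{\rm TV}\Big({\rm Law}\big(({\bs\xi}_t)_{t\ge d}\,\big|\,({\bs\xi}_t)_{t\le0}\big),\,{\rm Law}\big(({\bs\xi}_t)_{t\ge d}\big)\Big)\le Cn\,e^{-cd}.
\end{equation}

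\subsection{Hypercontractivity}
On a power of a finite probability space, let $\T_\omega$ be the self-adjoint Markov operator that resamples each coordinate independently with probability $\omega\in(0,1)$. Write $\|h\|_r:=(\E|h|^r)^{1/r}$ for $r>0$, and $\|h\|_0:=\exp\E\log|h|$. We use two known inequalities, valid in every dimension:
\begin{equation}\label{known}
\|\T_\omega h\|_{1+\vartheta(r-1)}\le\|h\|_r\quad(r>1),\qquad\qquad\|\T_\omega h\|_0\ge\|h\|_\omega\quad(h\ge0).
\end{equation}
In the first, $\vartheta>1$ depends only on $\omega$ and a lower bound on the atoms \cite{DSC,GRO}. The second is a case of \cite[Corollary 1.11]{MOS}.

\begin{lemma}\label{L1}
Let $({\bs U}_1,{\bs U}_2,{\bs U}_3)$ consist of $n$ independent copies of a triple that takes each value in a product of three finite sets with probability at least $a>0$. There are $\omega\in(0,1)$ and $\vartheta>1$, depending only on $a$, such that for all $h_i=h_i({\bs U}_i)\ge0$ and $r>1$,
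\begin{gather*}
\big\|\E[h_1\mid{\bs U}_3]\big\|_{1+\vartheta(r-1)}\le\|h_1\|_r,\qquad
\big\|\E[h_1h_2\mid{\bs U}_3]\big\|_0\ge\|h_1\|_\omega\|h_2\|_\omega,\\
\E[h_1h_2h_3]\ge\|h_1\|_\omega\|h_2\|_\omega\|h_3\|_\omega.
\end{gather*}
\end{lemma}

\begin{proof}
Apply the inverse of the resampling kernel to each of the three coordinates of the law of the triple. For small $\omega$ the result is a probability law, with the same marginals. Denoting expectation under its $n$-fold product by $\tilde\E$, we have
\[\E[h_1h_2h_3]=\tilde\E[\T_\omega h_1\,\T_\omega h_2\,\T_\omega h_3],\qquad\E[h_1h_2\mid{\bs U}_3]=\T_\omega\tilde\E[\T_\omega h_1\,\T_\omega h_2\mid{\bs U}_3].\]
Now use \eqref{known}, preceded for the two lower bounds by Jensen's inequality for the logarithm.
\end{proof}

\section{Method of moments for monotone statistics}\label{MOM}

In this section we observe $\phi({\bs\xi}_1),\ldots,\phi({\bs\xi}_K)$, where $\phi:\{0,1\}^n\to{\mathbb R}$ is known, non-constant, and non-decreasing in each edge. Examples are the number of copies of a fixed graph, the size of the largest component, the largest eigenvalue, the chromatic number, and the indicator of connectivity.

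\subsection{Estimator}
For $j\le k$ let $S_j:=\{0,1,j+1\}$. For a law $\nu$ on $\{0,1\}^{S_j}$, let $m(\nu)\in{\mathbb R}^7$ have the entries
\[m_S(\nu):=\E\prod_{t\in S}\phi({\bs\xi}_t),\qquad\emptyset\ne S\subseteq S_j,\]
computed for independent edges with law $\nu$. Their empirical versions are
\[\hat m_S:=\frac1{K-j-1}\sum_{i=1}^{K-j-1}\prod_{t\in S}\phi({\bs\xi}_{i+t}).\]
Let $\hat\nu_j$ minimize $|m(\nu)-\hat m|$ over all laws $\nu$. Compute $r_{j+1}$ and $s_{j+1}$ from $\hat\nu_j$, with $0/0:=0$, and insert them in \eqref{inv}. This defines $(\hat f_j,\hat g_j)_{j\le k}$.

\subsection{Identifiability and asymptotic normality}

\begin{theorem}\label{T1}
Fix $N\ge2$ and $k\ge1$, and let $\phi$ be non-constant and non-decreasing.
\begin{itemize}
\item[(i)] The map $\nu\mapsto m(\nu)$ is injective. Consequently, the moments of $(\phi({\bs\xi}_t))_t$ of order at most three determine the laws of $X$ and $Y$, among all pairs of laws with finite means.
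\item[(ii)] If $f_j,g_j>0$ for all $j$, then $(\hat f_j,\hat g_j)_{j\le k}$ is strongly consistent. If also $\E X^2,\E Y^2<\infty$, then $\sqrt K\,(\hat f_j-f_j,\hat g_j-g_j)_{j\le k}$ converges in distribution to a centered normal vector.
\end{itemize}
\end{theorem}

\begin{proof}
We use \eqref{law} and \eqref{russo} with an arbitrary fixed reference value of $\varrho$.

(i) Let $\nu\ne\nu'$, and take a minimal set $S$ with $\mu_S\ne\mu'_S$. By \eqref{law}, the marginals of $\nu$ and $\nu'$ on $S$ differ at {\it every} point of $\{0,1\}^S$. All laws on the open segment between these marginals are therefore strictly positive. Along the segment only $\mu_S$ varies, and \eqref{russo} gives
\begin{equation}\label{diag}
\frac{\partial m_S}{\partial\mu_S}=\sum_e\E\prod_{t\in S}\partial_e\phi({\bs\xi}_t)>0,
\end{equation}
because all $\partial_e\phi$ are non-negative and one of them is not identically zero. Hence $m_S(\nu)\ne m_S(\nu')$. The second claim follows from \eqref{inv}.

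(ii) The state of an edge and the age of its current period form an irreducible, aperiodic, positive recurrent Markov chain. The product of $n$ copies is ergodic, so $\hat m$ converges almost surely. Since $m$ is a continuous injection on a compact set, $\hat\nu_j$ is strongly consistent.

The return time of the chain to the start of an on-period is $X+Y$. If it has a finite second moment, then the strong mixing coefficients of the chain are summable \cite{BOL}. These coefficients are subadditive over independent processes \cite{BRAD}. The central limit theorem for bounded stationary sequences with summable mixing coefficients \cite[Theorem 18.5.4]{IL} thus applies to all linear combinations of the $\hat m_S$.

The true law $\nu$ is strictly positive. As $m_S$ depends only on $(\mu_{S'})_{S'\subseteq S}$, the Jacobian of $m$ at $\nu$ is triangular, with the positive diagonal \eqref{diag}. The inverse function theorem and the delta method complete the proof.
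\end{proof}

For graph properties, the same argument gives a bound that is polynomial in the size of the graph.

\begin{proposition}\label{P1}
Fix $\varrho\in(0,1)$, $\eta,\beta\in(0,\frac12)$ and $k$. There is a constant $C$ such that the following holds for all $N\ge3$ and $K\ge1$. If $\phi$ is the indicator of an increasing graph property with probability in $[\beta,1-\beta]$, then $(f_j,g_j)_{j\le k}$ can be estimated from $\phi({\bs\xi}_1),\ldots,\phi({\bs\xi}_K)$ with mean squared error at most $n^C/K$, uniformly over the $\eta$-regular models with on-probability $\varrho$.
\end{proposition}

\begin{proof}
Restrict the minimization to the convex set of laws with Bernoulli$(\varrho)$ marginals and atoms at least $\eta^3$. We have $0\le\partial_e\phi\le1$ and $\sum_e\|\partial_e\phi\|_2^2\ge{\mathbb V}{\rm ar}\,\phi\ge\beta(1-\beta)$, so $\E\,\partial_e\phi\ge c/n$ for some $e$. By Lemma \ref{L1}, the diagonal entries \eqref{diag} are at least $(c/n)^{3/\omega}$ on this set. By \eqref{russo}, all entries of the Jacobian lie in $[0,n]$. These bounds survive averaging along a segment, so $m^{-1}$ is $n^C$-Lipschitz. Finally, \eqref{mix} gives ${\mathbb V}{\rm ar}\,\hat m_S\le Cn/K$.
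\end{proof}

\section{Beyond subgraph counts: edges between hubs}\label{HUB}

\subsection{The optimal rate}
Fix $\varrho,\lambda\in(0,1)$ and $k\in{\mathbb N}$, and put $p:=(1-\varrho)(1-\lambda)$ and $q:=\varrho(1-\lambda)$. Geometric on- and off-times with parameters $p$ and $q$ have on-probability $\varrho$ and autocorrelations $\gamma_j=\lambda^j$. Fix $0<\eta<\min\{p,q\}$, and consider the nonparametric class
\[{\mathscr M}:=\big\{\text{$\eta$-regular models with on-probability $\varrho$ and $\gamma_j\ge\lambda^j$ for $j=1,\ldots,k+1$}\big\}.\]

Fix $\beta\in(0,\frac12)$. A {\it probe} is a function $\phi:\{0,1\}^n\to[0,1]$ that is invariant under permutations of the vertices and satisfies $\beta\le\E\phi({\bs\xi}_0)\le1-\beta$. At epoch $t$, the observer selects a probe $\phi_t$ on the basis of the earlier answers $B_1,\ldots,B_{t-1}$. Given these answers and the graph process, the new answer $B_t$ is Bernoulli with parameter $\phi_t({\bs\xi}_t)$.

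This covers every graph property of probability in $[\beta,1-\beta]$, monotone or not, and with no computational restriction. It also covers every graph property whatsoever if the answer is flipped with probability $\beta$. Define
\[R_k(N,K):=\inf\,\sup_{\mathscr M}\;\E\big(\hat f_k-f_k\big)^2,\]
where the infimum is over all rules for selecting the probes and all estimators based on $B_1,\ldots,B_K$.

\begin{theorem}\label{T2}
Let $\alpha_k$ be given by \eqref{alpha}. For all $\eps,A>0$ there is $c>0$ such that the following holds for all sufficiently large $N$ and all $1\le K\le n^A$.
\begin{itemize}
\item[(i)] We have
\[c\,\min\Big\{1,\frac{n^{\alpha_k-\eps}}{K}\Big\}\le R_k(N,K)\le\frac{n^{\alpha_k+\eps}}{K}.\]
The upper bound is attained by a non-adaptive choice of probes.
\item[(ii)] Suppose that the probes are restricted to functions of the number of edges, or to $1$-Lipschitz functions of a fixed finite collection of standardized subgraph counts. Then the lower bound holds with $\alpha_k$ replaced by $1$.
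\end{itemize}
The same statements hold for $g_k$.
\end{theorem}

\begin{remark}
Uniformly consistent estimation of $f_k$ is thus possible from $n^{\alpha_k+\eps}$ epochs, and impossible from $n^{\alpha_k-\eps}$ epochs. We have $\alpha_k<1$ if and only if
\[\lambda^2+\lambda^{2k}+3\lambda^{2k+2}>1,\]
which for $k=1$ reads $\lambda>1/\sqrt3$. For fixed $k$, the exponent tends to $0$ as $\lambda\uparrow1$. For fixed $\lambda$, it equals $1$ for all large $k$. \hfill$\Diamond$
\end{remark}

The rest of this section proves the upper bound.

\subsection{The hub statistic}
Fix $x\in(0,1]$, and put $y_x:=x\sqrt{2\log N}$ and $N_x:=N^{1-x^2}$. Let $\Psi_0$ be a smooth non-decreasing function that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$, and let $\Psi(y):=\Psi_0(y-y_x)$. For an ordered pair of distinct vertices, set
\[D_{uv}:=N^{-1/2}\sum_{v'\ne u,v}\chi_{uv'},\qquad I_{uv}:={\bs1}\{D_{uv}\ge y_x-2\}.\]
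Thus $D_{uv}$ is the standardized degree of $u$ without the edge $uv$. The {\it hub statistic} at level $x$ is
\[W^x:=\frac1{N_x}\sum_{u<v}\chi_{uv}\,\Psi(D_{uv})\,\Psi(D_{vu}).\]
We also write $W^0:=n^{-1/2}\sum_e\chi_e$ for the standardized number of edges. All these statistics are invariant under vertex permutations and have mean zero.

We write $U\prec V$, or $U=O_\prec(V)$, if for all $\delta,d>0$ we have $\PP(|U|>N^\delta V)\le N^{-d}$ for large $N$. All variables below are bounded by a fixed power of $N$, so the exceptional events can be ignored in expectations. By Hoeffding's inequality, $W^0\prec1$.

\begin{lemma}\label{L2}
For $x\in(0,1]$ we have $W^x\prec1$, $\sum_e(\partial_eW^x)^2\prec1$, and
\begin{equation}\label{der}
N_x\,\partial_{uv}W^x=\Psi(D_{uv})\Psi(D_{vu})+O_\prec\big(N^{-x^2/2}(I_{uv}+I_{vu})\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $H$ be the number of vertices $u$ with $N^{-1/2}\sum_{v\ne u}\chi_{uv}\ge y_x-3$. Fix $d$ vertices and discard the edges among them. Their standardized degrees become independent, and by Bernstein's inequality each exceeds $y_x-4$ with probability at most $N^{-x^2+o(1)}$. As $N_x\ge1$, it follows that $\E H^d\le N_x^dN^{o(1)}$ for each fixed $d$. Hence $H\prec N_x$.

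The term $uv$ of $W^x$ gives the main term of \eqref{der}. The edge $uv$ also enters the terms $uv'$, through $D_{uv'}=D_{uv}+N^{-1/2}(\chi_{uv}-\chi_{uv'})$. Taylor's formula gives
\[\partial_{uv}\Psi(D_{uv'})=I_{uv}\big(N^{-1/2}\Psi'(D_{uv})+O(N^{-1})\big),\]
so the total contribution of these terms is at most
\[C\,I_{uv}\Big(N^{-1/2}\Big|\sum_{v'\ne u,v}\chi_{uv'}\Psi(D_{v'u})\Big|+N^{-1}\sum_{v'\ne u,v}\Psi(D_{v'u})\Big).\]
The weights $\Psi(D_{v'u})\in[0,1]$ are independent of the edges at $u$, and their sum is at most $H$. By Hoeffding's inequality, the first sum is $O_\prec(\sqrt{N_x})$. The terms $vv'$ are treated in the same way, which proves \eqref{der}. Consequently,
\[\sum_e(\partial_eW^x)^2\prec N_x^{-2}\big(H^2+N^{-x^2}NH\big)\prec1.\]
Finally, the Efron-Stein inequality for moments \cite[Theorem 2]{BBLM} gives, for every $r\ge2$ and every function $W$ of the edges, $\|W-\E W\|_r\le C_r\|(\sum_e(\partial_eW)^2)^{1/2}\|_r$. Hence $W^x\prec1$.
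\end{proof}

Now let $j\le k$ be such that $\alpha_j=\tau_1+\tau_j<1$, and choose the three levels
\[{\bs x}=(x_1,x_2,x_3):=\Big(\frac{2\lambda}{1+\lambda^2},\;1,\;\frac{2\lambda^j}{1+\lambda^{2j}}\Big).\]
Let ${\mathscr N}$ be the set of laws of $(\xi_0,\xi_1,\xi_{j+1})$ with Bernoulli$(\varrho)$ marginals, atoms at least $\eta^3$, and a correlation matrix $\Sigma$ that is entrywise at least the matrix $\Sigma_0$ of the geometric model. This set is compact and convex. We parametrize it by the vector ${\bs\gamma}$ of the three correlations and the third moment $\kappa$, and define
\[\Phi_j({\bs\gamma},\kappa):=\E\big[W^{x_1}({\bs\xi}_0)\,W^{x_2}({\bs\xi}_1)\,W^{x_3}({\bs\xi}_{j+1})\big].\]

\begin{lemma}\label{L3}
Uniformly on ${\mathscr N}$, we have $|\nabla_{\bs\gamma}\Phi_j|\le N^{o(1)}$ and $\partial\Phi_j/\partial\kappa\ge N^{-\alpha_j-o(1)}$.
\end{lemma}

\begin{proof}
By \eqref{split} and Lemma \ref{L2}, $\max_e|{\mathsf E}_eW^x|\prec1$. The first claim then follows from \eqref{russo}, Cauchy-Schwarz and Lemma \ref{L2}.

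For the second claim, let ${\bs D}\in{\mathbb R}^3$ contain the values of $D_{uv}$ at the three epochs. It is a normalized sum of bounded iid vectors with covariance matrix $\Sigma$. The G\"artner-Ellis theorem \cite[Theorem 2.3.6]{DZ} at speed $2\log N$ gives, for each fixed $b$,
\[\PP\big(D_i\ge y_{x_i}-b\text{ for }i=1,2,3\big)=N^{-\Lambda+o(1)},\]
where, by Lagrange duality,
\[\Lambda:=\min_{{\bs y}\ge{\bs x}}{\bs y}^\top\Sigma^{-1}{\bs y}=\max_{{\bs z}\ge{\bs 0}}\big(2{\bs z}^\top{\bs x}-{\bs z}^\top\Sigma{\bs z}\big).\]
The theorem applies along any convergent sequence of laws in ${\mathscr N}$, so the estimate is uniform. The dual form shows that $\Lambda$ is non-increasing in the entries of $\Sigma$. Therefore
\begin{equation}\label{Lam}
\Lambda\le{\bs x}^\top\Sigma_0^{-1}{\bs x}=1+\frac{(x_1-\lambda)^2}{1-\lambda^2}+\frac{(x_3-\lambda^j)^2}{1-\lambda^{2j}}=\frac{|{\bs x}|^2}2-\frac{1-\alpha_j}2.
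\end{equation}
The last equality uses that $x=2a/(1+a^2)$ satisfies $x^2/2-(x-a)^2/(1-a^2)=a^2/(1+a^2)$.

By \eqref{russo}, $\partial\Phi_j/\partial\kappa$ is $n$ times the expected product of the three derivatives $\partial_{uv}W^{x_i}$. Insert \eqref{der} and expand. The processes $D_{uv}$ and $D_{vu}$ use disjoint sets of edges and are thus independent. The product of the main terms therefore has expectation $N^{-2\Lambda+o(1)}$.

Every other term is dominated by a factor for $u$ times an independent factor for $v$. Each factor is a product over $i=1,2,3$ of either the indicator at level $x_i$ or the number $N^{-x_i^2/2}$. At least one of the two factors contains at most two indicators. The $i$-th indicator has $L^2$-norm at most $N^{-x_i^2/2+o(1)}$, so by Cauchy-Schwarz this factor has expectation at most $N^{-|{\bs x}|^2/2+o(1)}$. The other factor has expectation at most $N^{-\Lambda+o(1)}$. By \eqref{Lam}, these terms are smaller than the main term by a power of $N$. Since $N_{x_1}N_{x_2}N_{x_3}=N^{3-|{\bs x}|^2}$, we conclude that
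\[\frac{\partial\Phi_j}{\partial\kappa}=N^{-1+|{\bs x}|^2-2\Lambda+o(1)}\ge N^{-\alpha_j-o(1)}.\qedhere\]
\end{proof}

\subsection{Proof of the upper bound}
We may assume that $K\ge n^\eps$, as the risk is at most $1$.

\medskip

{\it Step 1: estimate moments from bits.} Fix a small $\delta>0$. For any of the statistics $W=W^x$, consider
\[\phi:=\tfrac12+\tfrac12\max\big\{-1,\min\{1,N^{-\delta}W\}\big\}.\]
Since $W\prec1$, we have $\E\phi\to\frac12$, so $\phi$ is a probe for large $N$. For the same reason, a product of up to three variables $N^\delta(2B_t-1)$ at distinct epochs has the same mean as the corresponding product of statistics, up to an error smaller than any power of $N$.

We need $2k+1$ moments. The first $k+1$ are $\E[W^0({\bs\xi}_0)W^0({\bs\xi}_j)]=\gamma_j$, for $j\le k+1$. For each $j\le k$ we add $\Phi_j$ if $\alpha_j<1$, and otherwise
\[\E[W^0({\bs\xi}_0)W^0({\bs\xi}_1)W^0({\bs\xi}_{j+1})]=n^{-1/2}\kappa_j.\]
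Divide time into blocks of $k+2$ epochs, separated by gaps of $\lceil(\log n)^2\rceil$ epochs, and assign the blocks to the moments in turn. By \eqref{mix}, the covariances between blocks are smaller than any power of $n$. As $K\le n^A$, averaging over the blocks estimates each moment with mean squared error at most $N^{6\delta+o(1)}/K$.

\medskip

{\it Step 2: invert.} If $\alpha_j=1$, multiplication by $\sqrt n$ gives an estimator of $\kappa_j$. If $\alpha_j<1$, take the point of ${\mathscr N}$ that minimizes $|{\bs\gamma}-\hat{\bs\gamma}|+|\Phi_j({\bs\gamma},\kappa)-\hat\Phi_j|$. Its values of ${\bs\gamma}$ and $\Phi_j$ differ from the true ones by at most twice the estimation error. By the mean value theorem and Lemma \ref{L3}, its error in $\kappa$ is at most $N^{\alpha_j+o(1)}$ times that amount.

In both cases, $\kappa_j$ is estimated with mean squared error at most $N^{2\alpha_j+6\delta+o(1)}/K$. By \eqref{law} and \eqref{inv}, $f_k$ and $g_k$ are Lipschitz functions of $(\gamma_j)_{j\le k+1}$ and $(\kappa_j)_{j\le k}$ on ${\mathscr M}$. We insert the estimates in Lipschitz extensions of these functions. Since $\alpha_j\le\alpha_k$, the upper bound follows with $\delta:=\eps/4$. \hfill$\Box$

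\section{A lower bound for all probes}\label{LOW}

We construct a one-parameter family in ${\mathscr M}$, and show that no sequence of probes distinguishes its members faster than claimed.

\subsection{Models with identical autocorrelations}
Define the laws of $X$ and $Y$ under $\PP_\theta$ by
\begin{equation}\label{fam}
\begin{aligned}
\sum_{i\ge0}\PP_\theta(X>i)\,z^i&=\frac1{1-(1-p)z+\theta z^k(1-z)},\\
\sum_{i\ge0}\PP_\theta(Y>i)\,z^i&=\frac1{1-(1-q)z-\theta z^k(1-z)}.
\end{aligned}
\end{equation}

\begin{lemma}\label{L4}
For small $|\theta|$, \eqref{fam} defines a model in ${\mathscr M}$ with $f_k=p(1-p)^{k-1}+\theta$ and $g_k=q(1-q)^{k-1}-\theta$. The law of $(\xi_t)_{t\in S}$ does not depend on $\theta$ if $|S|\le2$ or $\max S-\min S\le k$.
\end{lemma}

\begin{proof}
The coefficients $a_i$ of the first series satisfy $a_0=1$ and
\[a_i=(1-p)a_{i-1}-\theta(a_{i-k}-a_{i-k-1}),\qquad i\ge1,\]
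with $a_i=0$ for $i<0$. By induction, $|a_i/a_{i-1}-(1-p)|\le C|\theta|$ for all $i\ge1$. The same argument applies to $Y$, so we obtain an $\eta$-regular model. Taking $z=1$ shows that the means are $1/p$ and $1/q$.

We have $a_i=(1-p)^i$ for $i<k$ and $a_k=(1-p)^k-\theta$, which gives $f_k$, and similarly $g_k$. The probability of a word of length $k+1$ involves only the two means and the values $\PP(X>i)$, $\PP(Y>i)$ with $i<k$. It therefore does not depend on $\theta$.

It remains to consider the autocorrelations. We have
\[\sigma^2(\gamma_{j-1}-\gamma_j)=\E[(\xi_1-\xi_0)\xi_j]=\frac{r_j-s_j}{\E X+\E Y}.\]
With $F(z):=\E z^X$ and $G(z):=\E z^Y$, the equations \eqref{inv} give
\[\sum_{j\ge1}(r_j-s_j)z^j=\frac z{1-z}\cdot\frac{(1-F)(1-G)}{1-FG}=\frac z{1-z}\Big(\frac1{1-F}+\frac1{1-G}-1\Big)^{-1}.\]
By \eqref{fam}, the perturbation adds $\theta z^k$ to $1/(1-F)$ and subtracts it from $1/(1-G)$. Hence $\gamma_j=\lambda^j$ for all $j$ and all small $|\theta|$.
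\end{proof}

\subsection{A positive hidden Markov representation}\label{SS:HMM}
Let $E_{i,j}$, $0\le i,j\le k$, be the matrix units. For $\delta>0$ and $|\theta|\le\theta_0:=\delta^{k+1}$, consider
\[(1-p)E_{0,0}+\delta\sum_{i<k}E_{i,i+1}-\theta\delta^{1-k}E_{k-1,0}+\theta\delta^{-k}E_{k,0}.\]
Its first-return loops at index $0$ have lengths $1$, $k$, $k+1$ and weights $1-p$, $-\theta$, $\theta$. By \eqref{fam}, the $(0,0)$ entry of its $i$-th power is $\PP_\theta(X>i)$. Put ${\bs v}:={\bs1}/\sqrt{k+1}$. An orthogonal change of basis gives a matrix
\[Q_1=(1-p){\bs v}{\bs v}^\top+O(\delta)\qquad\text{with}\qquad{\bs v}^\top Q_1^i{\bs v}=\PP_\theta(X>i).\]
Construct $Q_0$ for $Y$ in the same way, and set
\[Q:=\begin{pmatrix}Q_1&(I-Q_1){\bs v}{\bs v}^\top\\(I-Q_0){\bs v}{\bs v}^\top&Q_0\end{pmatrix}.\]
Fix $\delta$ small. Then $Q$ is a stochastic matrix with entries bounded away from zero. The corresponding chain enters each block uniformly, regardless of the past, and its sojourn times in the two blocks are distributed as $X$ and $Y$. So $\xi_t$ is the indicator that the stationary chain is in the block of $Q_1$.

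Next we extract a little independent noise from $\xi$. Let $\pi$ be the invariant row vector of $Q$, and $\Pi_x$ the projection on the block of $Q_x$. Let $T:=(1-s)I+s{\bs1}\pi$, which commutes with $Q$. Fix $s>0$ so small that the entries of $T^{-2}Q$ remain bounded away from zero. For $\zeta\ge0$ and $x\in\{0,1\}$, define
\[{\mathsf A}_x:=T\,\Pi_x\,T^{-1}Q,\qquad{\mathsf A}'_x:=\frac{{\mathsf A}_x-\zeta\varrho_xQ}{1-\zeta}.\]
Then $\pi{\mathsf A}_{x_1}\cdots{\mathsf A}_{x_L}{\bs1}=\PP_\theta(\xi_1=x_1,\ldots,\xi_L=x_L)$, and ${\mathsf A}'_0+{\mathsf A}'_1=Q$. Since ${\mathsf A}_x=T\Pi_xT\,(T^{-2}Q)$, there is $\zeta_0>0$ such that the entries of ${\mathsf A}'_x$ are bounded away from zero, uniformly in $|\theta|\le\theta_0$ and $\zeta\le\zeta_0$. These entries and $\pi$ are smooth in $(\theta,\zeta)$.

Let $(\xi'_t,Z_t)$ be the stationary process that, given $Z_{t-1}=z$ and the earlier past, takes the value $(x,z')$ with probability ${\mathsf A}'_x(z,z')$. We recover the law of $\xi$ by resampling each $\xi'_t$ from Bernoulli$(\varrho)$, independently with probability $\zeta$. This multiplies $\mu_S$ by $(1-\zeta)^{|S|}$. Hence $\xi'$ has Bernoulli$(\varrho)$ marginals, and the last claim of Lemma \ref{L4} holds for $\xi'$ too. We write $({\bs\xi}'_t,{\bs Z}_t)$ for $n$ independent copies.

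\subsection{Two auxiliary results}
Call a function $\psi:\{0,1\}^n\to[0,1]$ {\it admissible} if $\E\psi\ge\beta$. Given admissible functions $\psi_t$ and an interval $I$ of epochs, put
\[w_I=w_I(\theta):=\E_\theta\prod_{t\in I}\psi_t({\bs\xi}'_t).\]
The first result, proven in Appendix \ref{AppA}, says that old answers are forgotten quickly. It also says that conditioning on all answers hardly changes the exponent of a rare event.

\begin{proposition}\label{P2}
The following holds with constants that do not depend on $n$, on the admissible functions $\psi_t$, on $|\theta|\le\theta_0$, or on $\zeta\le\zeta_0$.
\begin{itemize}
\item[(i)] For all $t\ge1$ and $0\le L<t$,
\[\frac{w_{[1,t]}}{w_{[1,t-1]}}\ge c,\qquad\Big|\frac{w_{[1,t]}}{w_{[1,t-1]}}-\frac{w_{[t-L,t]}}{w_{[t-L,t-1]}}\Big|\le Ce^{-cL}.\]
\item[(ii)] For every $\eps\in(0,1)$ there are $\ell$ and $C_\eps$ with the following property. Let $S\subseteq I$ have three elements, and split $S$ into clusters by cutting at the gaps larger than $2\ell$. Then for all $[0,1]$-valued functions $\Xi_t$,
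\[\E_\theta\Big[\prod_{t\in S}\Xi_t({\bs\xi}'_t)\prod_{t\in I\setminus S}\psi_t({\bs\xi}'_t)\Big]\le C_\eps\,w_I\prod_{\text{\rm clusters }S'}\Big(\E_\theta\prod_{t\in S'}\Xi_t({\bs\xi}'_t)\Big)^{1-\eps}.\]
\end{itemize}
\end{proposition}

The second result, proven in Appendix \ref{AppB}, produces the exponent.

\begin{proposition}\label{P3}
Let $i,j\ge1$ and $0<\eps<\tau_1/2$. The law of $(\xi_0,\xi_i,\xi_{i+j})$ in the geometric model has a neighborhood with the following property. Let ${\bs G}_1,{\bs G}_2,{\bs G}_3$ be graphs whose edge triples are iid, with Bernoulli$(\varrho)$ marginals and a law in this neighborhood. Let $\Xi_1,\Xi_2,\Xi_3$ be $[0,1]$-valued functions, invariant under the permutations that fix two given vertices, with $L^2$-norms at most $C_0n^{-1/2}$. Then, for large $N$,
\[\E\big[\Xi_1({\bs G}_1)\,\Xi_2({\bs G}_2)\,\Xi_3({\bs G}_3)\big]\le C\,n^{-1-\frac12\min\{1,\tau_i+\tau_j\}+2\eps}.\]
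The constant $C$ may depend on $C_0$, but the neighborhood does not.
\end{proposition}

\subsection{Proof of the lower bounds}
Fix $0<\eps<\tau_1/2$, and take $\ell$ from Proposition \ref{P2}. For $\theta=\zeta=0$, the process $\xi'$ is the geometric model. By continuity we can fix $\zeta\in(0,\zeta_0]$ and $\theta_1\in(0,\theta_0]$ such that Proposition \ref{P3} applies to $({\bs\xi}'_0,{\bs\xi}'_i,{\bs\xi}'_{i+j})$ for all $i,j\le2\ell$ and $|\theta|\le\theta_1$.

Fix a rule for selecting the probes; if it is randomized, we condition on its randomness. Fix also a sequence of answers $b_1,\ldots,b_K$, which determines the probes $\phi_t$. Put $\psi_t:=\T_\zeta\phi_t$ if $b_t=1$, and $\psi_t:=\T_\zeta(1-\phi_t)$ if $b_t=0$. These functions are admissible, strictly positive and invariant under vertex permutations. By Subsection \ref{SS:HMM},
\[\PP_\theta(B_1=b_1,\ldots,B_t=b_t)=w_{[1,t]}(\theta).\]
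Moreover, $\sum_e\|\partial_e\psi_t\|_2^2=\sum_H|H|(1-\zeta)^{2|H|}\hat\phi_t(H)^2\le1/\zeta$. By symmetry all edges contribute equally, so that
\begin{equation}\label{infl}
\|\partial_e\psi_t\|_2\le(\zeta n)^{-1/2}.
\end{equation}

\medskip

{\it Step 1: the score of one edge involves three epochs.} Let $I$ be an interval of $L$ epochs. Let ${\mathscr U}$ be the compact interval of those $u$ with $1+u\chi(x)\ge0$ for $x=0,1$. For ${\bs u}\in{\mathscr U}^I$, define
\[M_\theta({\bs u}):=\E_\theta\prod_{t\in I}\big(1+u_t\chi(\xi'_t)\big),\qquad\Delta({\bs u}):=\frac{\partial}{\partial\theta}\log M_\theta({\bs u}).\]
Let ${\mathscr S}$ be the family of three-element sets $S\subseteq I$ with $\max S-\min S>k$. We claim that
\begin{equation}\label{score}
|\Delta({\bs u})|\le CL\sum_{S\in{\mathscr S}}\prod_{t\in S}|u_t|.
\end{equation}

The matrices ${\mathsf A}'_x$ are uniformly positive and smooth. Hence the probability of a word of length $L$ has a logarithmic derivative in $\theta$ bounded by $CL$, and changing one letter changes this probability by a bounded factor. Also, $\max_x(1+u\chi(x))\ge1$. So deleting up to three factors from the product increases $M_\theta$ by at most a bounded factor. Partial derivatives of $M_\theta$ and of $\partial M_\theta/\partial\theta$ in up to three distinct variables $u_t$ are therefore bounded by $CM_\theta$ and $CLM_\theta$, respectively. By the quotient rule, the third derivatives of $\Delta$ in distinct variables are bounded by $CL$.

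By Lemma \ref{L4}, $\Delta({\bs u})=0$ if the support of ${\bs u}$ has at most two elements or has diameter at most $k$. Let ${\bs u}_{[s,t]}$ be ${\bs u}$ with the coordinates outside $[s,t]$ set to zero. Telescoping gives $\Delta({\bs u})=\sum_{s<t}V_{s,t}$, where
\[V_{s,t}:=\Delta({\bs u}_{[s,t]})-\Delta({\bs u}_{[s+1,t]})-\Delta({\bs u}_{[s,t-1]})+\Delta({\bs u}_{[s+1,t-1]}).\]
This is a second difference in $u_s$ and $u_t$. It vanishes if $t-s\le k$, and also if all coordinates strictly between $s$ and $t$ are zero. Restoring those coordinates one at a time writes $V_{s,t}$ as a sum of third differences. Hence $|V_{s,t}|\le CL|u_s||u_t|\sum_{s<i<t}|u_i|$, which proves \eqref{score}.

\medskip

{\it Step 2: the score of a window of answers.} For an edge $e$, put $u^e_t:=\partial_e\psi_t/{\mathsf E}_e\psi_t\in{\mathscr U}$, evaluated at ${\bs\xi}'_t$. This does not depend on edge $e$, and $\psi_t={\mathsf E}_e\psi_t\cdot(1+u_t^e\chi_e)$. Differentiating the law of one edge at a time, we find
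\[\frac{\partial w_I}{\partial\theta}=\sum_e\E_\theta\Big[\Delta({\bs u}^e)\prod_{t\in I}\psi_t\Big].\]
Since $|u^e_t|\,\psi_t\le C|\partial_e\psi_t|$, the bound \eqref{score} gives
\[\Big|\frac{\partial w_I}{\partial\theta}\Big|\le CL\sum_e\sum_{S\in{\mathscr S}}\E_\theta\Big[\prod_{t\in S}|\partial_e\psi_t|\prod_{t\in I\setminus S}\psi_t\Big].\]
We apply Proposition \ref{P2}(ii) with $\Xi_t:=|\partial_e\psi_t|$, and claim that
\begin{equation}\label{clus}
\prod_{\text{clusters }S'}\E_\theta\prod_{t\in S'}\Xi_t\le C\,n^{-1-\alpha_k/2+2\eps}.
\end{equation}
If there are several clusters, each has at most two elements. Then Cauchy-Schwarz and \eqref{infl} give the stronger bound $Cn^{-3/2}$. Otherwise $S$ has gaps $i,j\le2\ell$ with $i+j\ge k+1$. The functions $\Xi_t$ are invariant under the permutations that fix the endpoints of $e$, so Proposition \ref{P3} applies. As $\tau_i=\tanh(i\log(1/\lambda))$ is increasing and concave in $i$, we have $\tau_i+\tau_j\ge\tau_1+\tau_k$. This proves \eqref{clus}.

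Summing over the $n$ edges and at most $L^3$ sets $S$, we obtain
\begin{equation}\label{window}
\Big|\frac{\partial}{\partial\theta}\log w_I(\theta)\Big|\le CL^4\,n^{-\alpha_k/2+4\eps},\qquad|\theta|\le\theta_1.
\end{equation}

\medskip

{\it Step 3: the whole sequence.} Take $L:=\lceil(\log n)^2\rceil$. By Proposition \ref{P2}(i) and \eqref{window}, uniformly in $t$ and in the answers,
\[\big|\PP_\theta(b_t\mid b_1,\ldots,b_{t-1})-\PP_0(b_t\mid b_1,\ldots,b_{t-1})\big|\le C|\theta|L^4n^{-\alpha_k/2+4\eps}+Ce^{-cL}.\]
These conditional probabilities are at least $c$. The chain rule therefore bounds the Kullback-Leibler divergence between the laws of $(B_1,\ldots,B_K)$ under $\theta$ and under $0$ by
\[CK\big(\theta^2L^8n^{-\alpha_k+8\eps}+e^{-2cL}\big).\]
Choose $\theta^2:=\theta_1^2\min\{1,n^{\alpha_k-9\eps}/K\}$. The divergence then tends to zero, uniformly in $K\le n^A$ and in the selection rule. By Pinsker's inequality, so does the total variation distance. The two models lie in ${\mathscr M}$ and their values of $f_k$ differ by $|\theta|$. Hence any estimator errs by at least $|\theta|/2$, with probability at least $\frac12-o(1)$, under one of them. The same holds for $g_k$. As $\eps$ was arbitrary, this proves Theorem \ref{T2}(i).

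\medskip

{\it Step 4: restricted probes.} For part (ii) it suffices to show that $|\partial_e\psi_t|\le Cn^{-1/2}$ pointwise, as \eqref{clus} then holds with $\alpha_k$ replaced by $1$.

If $\phi_t$ is a function of the number of edges, then $|\partial_e\psi_t|\le d_{\rm TV}(J,J+1)$, where $J$ is a sum of $n-1$ independent Bernoulli variables with parameters bounded away from $0$ and $1$. The law of $J$ is unimodal, so this distance equals its largest atom, which is $O(n^{-1/2})$.

The count of a fixed non-empty graph on $d$ vertices has a standard deviation of order $N^{d-1}$, and one edge changes it by $O(N^{d-2})$. A Lipschitz function of standardized counts thus satisfies $|\partial_e\phi_t|\le C/N$, and $\psi_t$ inherits this bound. \hfill$\Box$

\section{Discussion and concluding remarks}\label{DISC}

Every non-constant monotone statistic determines the on- and off-time distributions, but the cost of learning them depends on the statistic. Given $\varrho$, the two means follow from $\gamma_1$, which Section \ref{HUB} estimates with no polynomial cost in $n$. The two-parameter families considered in \cite{MW} are determined by these means. The exponent $\alpha_k$ is therefore the price of not knowing the shape of the distributions. We close with three comments on the scope of the results.

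\medskip

(i) The injectivity argument in Theorem \ref{T1} uses no renewal structure, and applies to any finite set of epochs. A non-constant monotone statistic of iid binary processes, in discrete or continuous time, thus determines the law of a single process at the observed epochs.

\medskip

(ii) The lower bound uses only that each possible answer corresponds to an admissible, permutation-invariant function. It holds unchanged for questions with several answers, each of probability at least $\beta$. It does not cover noiseless questions with a very unlikely answer, or alphabets that grow with $N$. We do not know the optimal exponent in those settings.

\medskip

(iii) In Theorem \ref{T2}, the parameters $\varrho$, $\lambda$ and $k$ are fixed, and the factor $n^{o(1)}$ is not determined. Finding this factor, and the exponent for sparse graphs, are open problems. As the hub statistic is not monotone, it is also open whether monotone properties attain the exponent $\alpha_k$ when $\alpha_k<1$.

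\appendix

\section{Stability of the filter, uniformly in the number of edges}\label{AppA}

We prove Proposition \ref{P2}. Norms refer to the law of ${\bs Z}_0$, and a {\it density} is a non-negative function of mean one. Define
\[(\LL_\psi h)({\bs Z}_1):=\E\big[h({\bs Z}_0)\,\psi({\bs\xi}'_1)\,\big|\,{\bs Z}_1\big],\qquad\LL_{[s,t]}:=\LL_{\psi_t}\cdots\LL_{\psi_s},\qquad\FF_Ih:=\frac{\LL_Ih}{\E\,\LL_Ih}.\]
By the Markov property, $w_I=\E\,\LL_I1$. We write $\LL$ for the operator with $\psi\equiv1$.

Lemma \ref{L1} applies to $({\bs Z}_0,{\bs\xi}'_1,{\bs Z}_1)$, with $\omega$ and $\vartheta$ uniform in $\theta$ and $\zeta$. For a density $h$, H\"older's inequality gives $\|h\|_{1+1/\vartheta}\le\|h\|_2^a$, with $a:=2/(1+\vartheta)<1$, and $\|h\|_\omega\ge\|h\|_2^{-C}$. For admissible $\psi$ we have $\LL_\psi h\le\LL h$ and $\|\psi\|_\omega\ge\beta^{1/\omega}$. Iterating the second bound of Lemma \ref{L1}, with $\|\cdot\|_\omega\ge\|\cdot\|_0$, we obtain for every density $h$ and non-empty interval $I$
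\begin{equation}\label{two}
\|\LL_\psi h\|_2\le\|h\|_2^a,\qquad\E\,\LL_Ih\ge\|\LL_Ih\|_0\ge\beta^{|I|/\omega}\,\|h\|_2^{-C}.
\end{equation}
Let ${\mathscr D}_M$ be the set of densities with $\|h\|_2\le M$.

\medskip

{\it Step 1: the filter is bounded.} We show that there is $M_0$ such that, for every $M$, there are $C_M$ and $t_M$ with
\begin{equation}\label{bdd}
\FF_I{\mathscr D}_M\subseteq{\mathscr D}_{C_M}\ \text{ for all }I,\qquad\FF_I{\mathscr D}_M\subseteq{\mathscr D}_{M_0}\ \text{ if }|I|\ge t_M.
\end{equation}
Put $h_t:=\FF_{[1,t]}h$, $x_t:=\log\|h_t\|_2\ge0$ and $y_t:=-\log\E\,\LL_{\psi_t}h_{t-1}$. By \eqref{two},
\[x_t\le a\,x_{t-1}+y_t,\qquad\sum_{t=s+1}^{s+m}y_t=-\log\E\,\LL_{[s+1,s+m]}h_s\le C(m+x_s).\]
Summing the first inequality and using $a<1$, we get a constant $C_1$, independent of $m$, with
\begin{equation}\label{sumx}
\sum_{t=s+1}^{s+m}x_t\le C_1(m+x_s).
\end{equation}
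Take $m:=\lceil2C_1\rceil$. Then some $t\in(s,s+m]$ has $x_t\le C_1+x_s/2$. We thus find epochs $0=t_0<t_1<\cdots$, with gaps at most $m$, such that $x_{t_i}\le2C_1+2^{-i}x_0$. For $t_i<t\le t_{i+1}$, \eqref{sumx} gives $x_t\le C_1(m+x_{t_i})$. This proves \eqref{bdd}.

The normalizing constant of each step is at most $1$, so \eqref{two} also gives $\|h_t\|_0\ge c\|h_{t-1}\|_2^{-C}$. Since $\E(\log h_t)_+\le1$, it follows, after enlarging $C_M$, that
\begin{equation}\label{neg}
\E\big(\log\FF_Ih\big)_-\le C_M,\qquad h\in{\mathscr D}_M,\quad I\ne\emptyset.
\end{equation}

\medskip

{\it Step 2: the initial density changes the likelihood by a bounded factor.} The adjoint of $\LL_\psi$ has the same form, with ${\bs Z}_0$ and ${\bs Z}_1$ interchanged, so Step 1 applies to it. The density $h^*:=\LL_I^*1/w_I$ therefore satisfies $\|h^*\|_2\le C$ and, by \eqref{neg}, $\PP(h^*<\delta)\le C/\log(1/\delta)$ for $\delta\in(0,1)$. For $h\in{\mathscr D}_M$, Cauchy-Schwarz gives
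\[\delta\Big(1-M\sqrt{\PP(h^*<\delta)}\Big)\le\E[hh^*]\le CM.\]
We have $\E\,\LL_Ih=w_I\,\E[hh^*]$. Taking $\delta$ small, we conclude that
\begin{equation}\label{comp}
c_M\,w_I\le\E\,\LL_Ih\le C_M\,w_I,\qquad h\in{\mathscr D}_M.
\end{equation}
This has two consequences. If the interval $I'$ immediately follows $I$, then
\begin{equation}\label{cons}
w_{I\cup I'}\ge c\,w_Iw_{I'},\qquad\qquad\|\LL_I\|_{L^2\to L^2}\le C\,w_I.
\end{equation}
For the first, apply \eqref{bdd} and \eqref{comp} to $w_{I\cup I'}=w_I\,\E\,\LL_{I'}\FF_I1$. For the second, let $\|h\|_2\le1$. Then $|\LL_Ih|\le\LL_I(1+|h|)$, and $1+|h|$ is at most twice an element of ${\mathscr D}_2$. Now apply \eqref{bdd} and \eqref{comp} again.

\medskip

{\it Step 3: exponential forgetting.} Let $d_t\le2$ be the supremum of $\|\FF_{[1,t]}h-\FF_{[1,t]}h'\|_1$ over all $h,h'\in{\mathscr D}_{M_0}$ and all admissible sequences. Put $h_1:=\FF_{[1,1]}h$ and $h_1':=\FF_{[1,1]}h'$. By \eqref{neg} and Jensen's inequality, $\E\min\{h_1,h_1'\}\ge2c_0$ for some $c_0>0$. With $h^\circ$ the normalized minimum, we can write
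\[h_1=c_0h^\circ+(1-c_0)\tilde h,\qquad h_1'=c_0h^\circ+(1-c_0)\tilde h',\]
where $h^\circ,\tilde h,\tilde h'$ lie in a fixed set ${\mathscr D}_M$.

Both $\FF_{[1,t]}h$ and $\FF_{[1,t]}h'$ are convex combinations of the images of these three densities under $\FF_{[2,t]}$. By \eqref{comp}, both combinations give weight at least some $c_1>0$ to $\FF_{[2,t]}h^\circ$. Their distance is thus at most $1-c_1$ times the largest distance between the three images. By \eqref{bdd}, the three filters lie in ${\mathscr D}_{M_0}$ after $t_M$ steps. Hence $d_t\le(1-c_1)\,d_{t-1-t_M}$, so that $d_t\le Ce^{-ct}$.

By \eqref{bdd}, exponential forgetting extends to initial densities in any fixed ${\mathscr D}_M$. Apply it on the interval $[t-L,t-1]$ to the initial densities $1$ and $\FF_{[1,t-L-1]}1$. Since $w_{[s,t]}/w_{[s,t-1]}=\E\,\LL_{\psi_t}\FF_{[s,t-1]}1$, this gives the second bound of part (i). The first bound follows from \eqref{cons} and $w_{[t,t]}\ge\beta$.

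\medskip

{\it Step 4: proof of part (ii).} Choose $\ell\ge1$ with $1+\vartheta^\ell\ge2/\eps$. By Lemma \ref{L1}, both $\LL^\ell$ and its adjoint are contractions from $L^2$ to $L^{2/\eps}$. Extend $I$ by $\ell$ epochs on each side, with $\psi_t\equiv1$ there; this does not change $w_I$.

Enlarge the interval spanned by each cluster by $\ell$ epochs on each side. The resulting intervals are disjoint, and their total length is bounded in terms of $\ell$. Inside them we replace the factors $\psi_t$ by $1$, which can only increase the expectation. We then bound the expectation by a product of operator norms on $L^2$.

There are at most four remaining intervals $I'$. By \eqref{cons}, each contributes at most $Cw_{I'}$, and the product of these $w_{I'}$ is at most $C_\eps w_I$. A cluster $S'$, with first epoch $s$ and last epoch $s'$, contributes the norm of the bilinear form
\[(h,h')\mapsto\E\Big[(\LL^\ell h)({\bs Z}_{s-1})\prod_{t\in S'}\Xi_t({\bs\xi}'_t)\;\big((\LL^*)^\ell h'\big)({\bs Z}_{s'})\Big].\]
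By H\"older's inequality with exponents $2/\eps$, $1/(1-\eps)$ and $2/\eps$, and since $0\le\Xi_t\le1$, this norm is at most $(\E\prod_{t\in S'}\Xi_t)^{1-\eps}$. \hfill$\Box$

\section{Hypercontractivity for functions of unlabeled graphs}\label{AppB}

We prove Proposition \ref{P3}. For a multilinear polynomial $P({\bs y})=\sum_H\hat P(H)\prod_{e\in H}y_e$ in the edge variables, put $\|P\|^2:=\sum_H|\hat P(H)|^2$. Let $\partial_JP$ be its mixed derivative in the variables indexed by $J$. For biased bits, hypercontractivity holds in general in a smaller range of exponents than for Gaussian variables. The next lemma shows that vertex symmetry restores the Gaussian range.

\begin{lemma}\label{L5}
Fix $r>2$, $v<1/(r-1)$ and $B<\infty$. Let $(U_e)$ be iid, with $\E U_e=0$, $\E U_e^2\le v$ and $|U_e|\le B$. Let $P$ be invariant under the permutations that fix two given vertices, with $\|P\|\le1$ and $|P({\bs U})|\le1$ almost surely. Then
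\[\|P({\bs U})\|_r\le C\|P\|+n^{-1}\]
for $N\ge N_0$, where $C$ and $N_0$ depend only on $r$, $v$ and $B$.
\end{lemma}

\begin{proof}
Choose $s\in(0,1)$ with $v':=v/s^2<1/(r-1)$, and put $V_e:=U_e/s$.

\medskip

{\it Step 1: one variable.} For vectors $a,b$ in a real Hilbert space,
\begin{equation}\label{one}
\E|a+V_eb|^r\le\big(|a|^2+|b|^2\big)^{r/2}+C_1|b|^r.
\end{equation}
Indeed, if $t:=|b|/|a|$ is below a small constant, Taylor's formula bounds the left-hand side by
\[|a|^r\big(1+\tfrac r2(r-1)v't^2+Ct^3\big)\le|a|^r\big(1+\tfrac r2t^2\big)\le|a|^r(1+t^2)^{r/2}.\]
Otherwise $|a+V_eb|\le C|b|$, and the last term of \eqref{one} suffices.

\medskip

{\it Step 2: tensorization.} Every multilinear polynomial $R$ with coefficients in a Hilbert space satisfies
\begin{equation}\label{tens}
\E|R({\bs V})|^r\le\sum_JC_1^{|J|}\,\|\partial_JR\|^r.
\end{equation}
Inequalities of this form go back to \cite{KLLM}; see also \cite{KLM}. To prove \eqref{tens}, write $R=R_0+y_eR_1$ and apply \eqref{one} conditionally on the other variables. This gives $\E|(R_0,R_1)({\bs V})|^r+C_1\E|R_1({\bs V})|^r$, where $(R_0,R_1)$ takes values in the direct sum. By induction on the number of variables, the two terms are bounded by the sums over $J\not\ni e$ and $J\ni e$, respectively.

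\medskip

{\it Step 3: symmetry.} Put $D:=\lfloor(\log N)^{3/2}\rfloor$, let $P^{\le D}$ be the part of $P$ of degree at most $D$, and set $R({\bs y}):=P^{\le D}(s{\bs y})$. Then $R({\bs V})=P^{\le D}({\bs U})$. With $t:=s^{-2}-1$, the inequality $\binom hj t^j\le(1+t)^h$ gives
\[\sum_{|J|=j}\|\partial_JR\|^2=\sum_{|H|\le D}\binom{|H|}{j}s^{2|H|}\hat P(H)^2\le t^{-j}\|P\|^2.\]
A set $J$ of $j\le D$ edges covers $d$ vertices other than the two fixed ones, where $(\sqrt{2j}-2)_+\le d\le2D$. Its orbit has at least $\binom{N-2}d\ge N^{d/2}$ elements, and $\|\partial_JR\|$ is constant on the orbit. Hence
\[\|\partial_JR\|^2\le t^{-j}\|P\|^2N^{-(\sqrt{2j}-2)_+/2}.\]
Inserting the last two displays in \eqref{tens}, we obtain
\[\E|P^{\le D}({\bs U})|^r\le\|P\|^r\sum_{j=0}^DC^jN^{-(r-2)(\sqrt{2j}-2)_+/4}.\]
For $8\le j\le D$ we have $\sqrt{2j}-2\ge\sqrt{j/2}\ge j(\log N)^{-3/4}/\sqrt2$. The $j$-th term is then at most $2^{-j}$ for large $N$, so the sum is bounded.

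Finally, $P^{>D}:=P-P^{\le D}$ satisfies $\E\,P^{>D}({\bs U})^2\le v^D$, which is smaller than any power of $n$. Since $|P({\bs U})|\le1$, we have $|P({\bs U})|\le|P^{\le D}({\bs U})|+\min\{1,|P^{>D}({\bs U})|\}$. The last term has $L^r$-norm at most $v^{D/r}\le n^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P3}]
Let $(G_1,G_2,G_3)$ be the triple of one edge. Given $G_2$, let $a_1$ and $a_3$ be the conditional means of $G_1$ and $G_3$, and $b$ their conditional covariance. In the geometric model, $b=0$ and $a_1,a_3\in(0,1)$.

For laws close to that model, we can realize the triple as follows. Draw a fair sign $\iota$, independently of $G_2$. Given $(G_2,\iota)$, draw $G_1$ and $G_3$ independently, with means $a_1+\iota\sqrt{|b|}$ and $a_3+\iota\,{\rm sgn}(b)\sqrt{|b|}$. The variables
\[U:=\E[\chi(G_1)\mid G_2,\iota],\qquad U':=\E[\chi(G_3)\mid G_2,\iota]\]
are centered and bounded by $1/\sigma$. As the law approaches the geometric one, their variances tend to $\lambda^{2i}$ and $\lambda^{2j}$.

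Let $P_1$ and $P_3$ be the multilinear polynomials with coefficients $\hat\Xi_1(H)$ and $\hat\Xi_3(H)$. Then $P_1({\bs U})$ and $P_3({\bs U}')$ are the conditional means of $\Xi_1({\bs G}_1)$ and $\Xi_3({\bs G}_3)$, given ${\bs G}_2$ and all signs. In particular they lie in $[0,1]$. By conditional independence and H\"older's inequality,
\[\E[\Xi_1\Xi_2\Xi_3]=\E\big[P_1({\bs U})\,\Xi_2({\bs G}_2)\,P_3({\bs U}')\big]\le\|P_1({\bs U})\|_{r_1}\,\|\Xi_2\|_{r_2}\,\|P_3({\bs U}')\|_{r_3},\]
where we take
\[\frac1{r_1}:=\frac{1-\tau_i}2+\eps,\qquad\frac1{r_2}:=\frac{\tau_i+\tau_j}2-2\eps,\qquad\frac1{r_3}:=\frac{1-\tau_j}2+\eps.\]
We have $r_1>2$. Since $(1-\tau_i)/2=\lambda^{2i}/(1+\lambda^{2i})$, we also have $\lambda^{2i}<1/(r_1-1)$. The same holds for $r_3$ and $j$. In a small enough neighborhood, Lemma \ref{L5} therefore bounds each of the two outer factors by $Cn^{-1/2}$. As $0\le\Xi_2\le1$, the middle factor is at most
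\[\|\Xi_2\|_2^{\min\{1,2/r_2\}}\le C\,n^{-\frac12\min\{1,\tau_i+\tau_j\}+2\eps}.\qedhere\]
\end{proof}

\end{document}
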